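# A Short Analysis of Match-and-FPTAS for the Multiple Knapsack Problem with Assignment Restrictions and Capacity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the Multiple Knapsack Problem with Assignment Restrictions and Capacity Constraints, MK-AR-CC($k$), where $k$ is a positive integer. Each item may enter only certain knapsacks, and it occupies at most a $1/k$ fraction of each of them. Miyazaki, Morimoto, and Okabe proved that their algorithm Match-and-FPTAS has approximation ratio $1+\frac{2}{k+1}+\epsilon$ for this problem, for any constant $\epsilon>0$. Their proof rests on four exchange lemmas and an analysis of eight cases. We replace all of these by a one-paragraph induction that merges the two least profitable items. The induction can also take the place of the FPTAS in the algorithm, which removes the term $\epsilon$. Finally, we show that the constant $1+\frac{2}{k+1}$ cannot be lowered for Match-and-FPTAS if ties may be broken arbitrarily.

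**Keywords:** Multiple Knapsack Problem, Assignment Restrictions, Approximation Algorithms, LP Rounding

## 1 Introduction

This paper revisits a packing problem that comes from power allocation. A household may have several power sources, each with a limited output, and a device may accept power from only some of them. Choosing the most valuable set of devices to run is an instance of the *Multiple Knapsack Problem with Assignment Restrictions (MK-AR)*, with devices as items and sources as knapsacks.

A single device typically draws a small part of the output of a source. For this reason Miyazaki, Morimoto, and Okabe [5] introduced the MK-AR-CC($k$), in which an item takes at most $1/k$ of the capacity of any knapsack that it may enter. Their main theorem [5, Theorem 1] states that an algorithm called Match-and-FPTAS approximates this problem within $1+\frac{2}{k+1}+\epsilon$.

The algorithm rounds a linear program so that every knapsack receives a set of items that fits, together with at most one extra item. The difficulty is to show that little profit is lost in repairing the overflow. In [5], this is done by cutting an optimal repair into pieces of prescribed sizes. There are eight cases, depending on whether the extra item is kept, and on the magnitude and parity of the number of largest items that the knapsack could hold.

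**Our Results.** We give a shorter proof of the theorem, for the same algorithm, every positive integer $k$, and every constant $\epsilon>0$. We never examine an optimal repair. Instead, we try to make room for the extra item by removing the two least profitable of the other items. If this fails, the two are so small that they can be treated as a single item, and we try again. This argument (Lemma 3) replaces Lemmas 1–5 of [5].

We include proofs of the known rounding steps as well. The only outside facts needed are that linear programming and bipartite matching are solvable in polynomial time, and that the knapsack problem has an FPTAS.

We add two short complements. First, using our induction in place of the FPTAS gives the ratio $1+\frac{2}{k+1}$ for the MK-AR-CC($k$) (Corollary 1). Second, for every $k$ there is an instance on which Match-and-FPTAS, with unfavorable tie-breaking, loses this factor (Theorem 2). The separate hardness result of [5] for splittable items is not treated here.

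**Related Work.** The closest work is [5], and we know of no other proof of its guarantee for Match-and-FPTAS. The algorithm extends a 2-approximation for the MK-AR by Nutov, Beniaminy, and Yuster [6]. The rounding in Lemmas 1 and 2 below comes from that work and is not new. Rounding with at most one extra item per knapsack appears earlier in Shmoys and Tardos [7]. Keeping either the extra item or all the others then gives the ratio 2, as Chekuri and Khanna [1] observed. Our Corollary 1 also takes the better of two candidates. Discarding the least profitable of several groups is a standard averaging device, and our merging rule is the one familiar from Huffman coding [3].

Other algorithms achieve better ratios for most values of $k$. Nutov et al. [6] obtain $\frac{e}{e-1}$ without any capacity constraints. For $k\ge2$, the standard device of multiplying all capacities by $1-\frac1k$ before rounding gives $\frac{k}{k-1}$. Neither result bounds the ratio of Match-and-FPTAS, which is our subject. Fujii et al. [2] compare algorithms for the MK-AR experimentally.

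## 2 The Multiple Knapsack Problem with Assignment Restrictions and Capacity Constraints

### 2.1 Problem Formulation

An instance of the MK-AR consists of a set $I$ of items, a set $J=\{b_1,b_2,\dots\}$ of knapsacks, and a bipartite graph $G=(I,J,E)$. An item $a$ has a size $\ell(a)>0$ and a profit $p(a)\ge0$, and a knapsack $b$ has a capacity $c(b)$. We write $\ell(S)$ and $p(S)$ for the sums over a set $S$ of items, and say that $S$ *fits* into capacity $c$ if $\ell(S)\le c$.

A solution gives each knapsack a fitting set of items adjacent to it, and these sets must be disjoint. The largest total profit of a solution is denoted by $OPT$. In the MK-AR-CC($k$), we assume in addition that $\ell(a)\le c(b)/k$ for every $(a,b)\in E$.

For an edge $e=(a,b)$, put $\ell(e)=\ell(a)$ and $p(e)=p(a)$. Let $\delta(v)$ be the set of edges at a vertex $v$. We use the following LP relaxation:

$$
\begin{aligned}
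\max\quad & \sum_{e\in E}\frac{p(e)}{\ell(e)}\,x_e\\
\text{s.t.}\quad & \sum_{e\in\delta(b)}x_e\le c(b) && \forall b\in J,\\
& \sum_{e\in\delta(a)}x_e\le \ell(a) && \forall a\in I,\\
& 0\le x_e\le \ell(e) && \forall e\in E.
\end{aligned}
$$

Its optimal value $LP$ is at least $OPT$, because a solution can be encoded by setting $x_e=\ell(e)$ on the edges it uses and $x_e=0$ elsewhere.

### 2.2 Algorithm Match-and-FPTAS

Call an edge $e$ *full* in $x$ if $x_e=\ell(e)$, and *fractional* if $0<x_e<\ell(e)$. Let $F(x)$ be the graph formed by the fractional edges and their endpoints. If $x$ is feasible, an item with a full edge has no other positive edge.

**Lemma 1.** (Nutov et al. [6]) *Any feasible LP solution can be turned in polynomial time into a feasible solution $z$ of no smaller value such that $F(z)$ is a forest, each of whose trees has at most one leaf in $I$.*

*Proof.* If the current solution $x$ lacks this property, then $F(x)$ contains a cycle, or a path joining two leaves in $I$. Either has an even number of edges. Add $\eta$ and $-\eta$ alternately along it. The sum at each vertex is unchanged, except at the two ends of the path. Such an end is an item with only one positive edge $e$, so its constraint just says $x_e\le\ell(e)$.

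Choose the sign of $\eta$ so that the objective does not decrease, and increase $|\eta|$ until some edge ceases to be fractional. The result is feasible and has fewer fractional edges, so at most $|E|$ rounds are needed. $\square$

Throughout, let $\rho=1+\frac{2}{k+1}$. Algorithm 1 is the algorithm of [5]. Its Step 4 uses a knapsack FPTAS [4]. Given $0<\epsilon'<1$, this finds a fitting set with at least $1-\epsilon'$ times the optimal profit, in time polynomial in the input length and $1/\epsilon'$. As in [5], we take $\epsilon'=\epsilon/(\rho+\epsilon)$ or smaller.

---

**Algorithm 1** Match-and-FPTAS [5]

**Step 1.** Compute an optimal LP solution $x^*$.

**Step 2.** Turn $x^*$ into $z$ by Lemma 1.

**Step 3.** Find a maximum matching $M$ in $F(z)$. For each knapsack $b_j$, let $B_j$ be the set of items joined to $b_j$ by an edge that is full in $z$. Let $A_j$ consist of $B_j$ and the item $m_j$ matched to $b_j$, if there is one.

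**Step 4.** For each $j$, run the FPTAS on the items $A_j$ with capacity $c(b_j)$, and call the result $S_j$.

**Step 5.** Pack each $S_j$ into $b_j$.

---

The text of [5] refers to $x^*$ when it defines $B_j$. We read this as $z$, as the analysis there also requires, since otherwise an item that becomes full in Step 2 would be lost. The two readings agree when $x^*$ is a vertex of the feasible region, because Step 2 then changes nothing.

### 2.3 Analysis of the Approximation Ratio of Match-and-FPTAS

We first verify the known fact that Steps 1–3 lose no profit.

**Lemma 2.** *The sets $A_j$ are pairwise disjoint, and $LP\le\sum_j p(A_j)$.*

*Proof.* Root each tree of $F(z)$ at its leaf in $I$ if it has one, and anywhere otherwise. Then every item of $F(z)$ has a child, and choosing one child for each item gives a matching. Hence the maximum matching $M$ also covers all items of $F(z)$.

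An item with a full edge lies in exactly one $B_j$ and is not in $F(z)$. So every item with a positive edge lies in exactly one $A_j$, and the other items lie in none. Finally, $z$ has value $LP$, and an item $a$ contributes at most $p(a)$ to this value. $\square$

The next lemma is the new step.

**Lemma 3.** *Let $B$ be a set of items that fits into capacity $c$, and let $m$ be a further item. Suppose that all these items have nonnegative profits and sizes in $[0,c/k]$. Then there is a set $D\subseteq B$ such that $(B\setminus D)\cup\{m\}$ fits and $p(D)\le\frac{2}{k+1}\,p(B)$.*

*Proof.* By adding dummy items of zero size and profit, we may assume $|B|\ge k+1$. We use induction on $|B|$. Let $D$ consist of the two least profitable items of $B$, so that $p(D)\le\frac{2}{|B|}p(B)\le\frac{2}{k+1}p(B)$. If $(B\setminus D)\cup\{m\}$ fits, we are done. This always happens when $|B|=k+1$, because any $k$ items fit. If it does not fit, then $|B|\ge k+2$ and
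$$\ell(B)-\ell(D)+\ell(m)>c\ge\ell(B),$$
so $\ell(D)<\ell(m)\le c/k$. We may therefore merge the two items of $D$ into one item of size $\ell(D)$ and profit $p(D)$. This preserves the hypotheses and $p(B)$, and lowers $|B|$ by one. Apply the induction hypothesis and undo the merge. $\square$

**Theorem 1.** (Miyazaki et al. [5]) *For every positive integer $k$ and every constant $\epsilon>0$, Match-and-FPTAS runs in polynomial time and approximates the MK-AR-CC($k$) within the ratio $1+\frac{2}{k+1}+\epsilon$.*

*Proof.* Every step takes polynomial time, and the output is feasible because the sets $A_j$ are disjoint.

Each $B_j$ fits into $c(b_j)$, since $z$ is feasible. Let $D_j$ be the set given by Lemma 3 for $B_j$ and $m_j$, or let $D_j=\emptyset$ if $b_j$ is unmatched. Then $A_j\setminus D_j$ also fits, and
$$
p(A_j)\le p(A_j\setminus D_j)+\frac{2}{k+1}\,p(B_j)\le\rho\,\max\{p(A_j\setminus D_j),\,p(B_j)\}. \tag{1}
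$$
The FPTAS obtains at least $1-\epsilon'\ge\frac{\rho}{\rho+\epsilon}$ times this maximum, so $p(A_j)\le(\rho+\epsilon)\,p(S_j)$. By Lemma 2,
$$
OPT\le LP\le\sum_j p(A_j)\le(\rho+\epsilon)\sum_j p(S_j). \qquad\square
$$

**Corollary 1.** *If Step 4 instead takes $S_j$ to be the more profitable of $B_j$ and $A_j\setminus D_j$, the algorithm runs in polynomial time and approximates the MK-AR-CC($k$) within the ratio $1+\frac{2}{k+1}$.*

*Proof.* If $|B_j|<k$, we can take $D_j=\emptyset$. Otherwise, the proof of Lemma 3 finds $D_j$ with at most one dummy item and fewer than $|B_j|$ merges. The ratio follows by summing (1) over $j$ and using Lemma 2. $\square$

### 2.4 A Tight Example for Match-and-FPTAS

The lower bound given in [5] is an integrality gap of $1+\frac1k-\epsilon$. For the algorithm itself, the bound can be raised to $\rho$.

**Theorem 2.** *For every positive integer $k$, there is an instance of the MK-AR-CC($k$) with $OPT=k+3$ on which Match-and-FPTAS, for some choice of $x^*$ and $M$, obtains profit at most $k+1$. Its ratio on that run is thus at least $1+\frac{2}{k+1}$.*

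*Proof.* Take two knapsacks $b_1$ and $b_2$, each of capacity $c=k(2k+1)$. There are $k+1$ small items of size $2k-1$ and profit 1, adjacent only to $b_1$. There is one item $m$ of size $2k+1$ and profit 2, adjacent to both knapsacks. The small items have total size $c-1$, so all items can be packed and $OPT=k+3$.

Let $x^*$ place the small items and one unit of $m$ in $b_1$, and the other $2k$ units of $m$ in $b_2$. It is optimal, since it assigns every item completely. The graph $F(x^*)$ is the path $b_1,m,b_2$, so $z=x^*$ and we may take $M=\{(m,b_1)\}$. Then $b_2$ stays empty.

The item $m$ and $k$ small items have total size $c+1$. Hence $b_1$ receives either small items only, or $m$ and at most $k-1$ small items. In both cases the profit is at most $k+1$. $\square$

## 3 Conclusion

We have derived the guarantee of Match-and-FPTAS from one observation: two items whose removal does not make room for a third are together smaller than it, and so can be merged. The same observation makes the FPTAS unnecessary for this guarantee. The example of Theorem 2 relies on unfavorable choices of the LP solution and the matching, and it is natural to ask how far the ratio improves when these are made with care.
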